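# Polytope Learning, the Perceptron Algorithm, and Nonmalicious Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks with many hidden halfspaces in Baum's nonmalicious distribution model, where the distribution of the examples is arbitrary and the normal vectors are random. We prove that, in $n$ dimensions, the perceptron algorithm with polynomial features learns an intersection of $s$ halfspaces, or any decision tree with $s$ halfspace nodes, to accuracy $\epsilon$ with probability $1-\epsilon$ in

$$(ns/\epsilon)^{O(\log^{12}(s/\epsilon))}$$

time. When $s$ and $1/\epsilon$ are polynomial in $n$, earlier methods take time exponential in a power of $n$. The same algorithm learns unions of polytopes, and arbitrary functions of a sparsely firing layer of halfspaces, in quasi-polynomial time. It learns any polynomial-size constant-depth circuit over the halfspaces to inverse-polynomial accuracy in $2^{n^{o(1)}}$ time.

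**Keywords:** Computational learning theory, intersections of halfspaces, average-case analysis.

## 1 Introduction

Baum introduced the *nonmalicious distribution (NMD) model* [2] as an alternative to Valiant's PAC model [22]. The distribution of the examples remains arbitrary, but it may not be tailored to the target. Baum showed that the perceptron algorithm learns a random halfspace in polynomial time in this model, and Long [17] improved the bound using linear programming.

A single halfspace, however, is already learnable in the PAC model. The larger question is whether the NMD model helps with networks of many halfspaces, which resist PAC learning [3]. By the reduction of Klivans and Sherstov [15], a quasi-polynomial PAC algorithm for intersections of polynomially many halfspaces would break lattice-based cryptosystems in quasi-polynomial time. In this paper, we show that such an algorithm exists in the NMD model.

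Our targets have the form

$$f_W(x)=g\big(\mathrm{sgn}(w_1\cdot x-\theta_1),\dots,\mathrm{sgn}(w_s\cdot x-\theta_s)\big).$$

An adversary chooses the Boolean function $g$, the thresholds $\theta_i$, and a distribution $D$ over $\mathbb R^n$. The learner is told none of these. The normal vectors $w_1,\dots,w_s$ are then drawn independently from the standard Gaussian distribution. With one halfspace and threshold zero, this is the setting of [17]. With an intersection of $s$ halfspaces and suitable thresholds near $\sqrt{2\ln s}$, the target is a random polytope that contains each unit vector with probability $1/2$.

We show that, for every $D$, the perceptron algorithm learns in quasi-polynomial time in each of the following cases.

- The function $g$ is a decision tree of any depth, with a separate halfspace at each node. This includes polytopes and decision lists of halfspaces.
- The function $g$ is a constant-depth AND/OR formula that reads each halfspace polylogarithmically many times. This includes unions of polynomially many polytopes, each with polynomially many facets.
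- The function $g$ is arbitrary, and the expected number of halfspaces that fire on each example is polylogarithmic.

If $g$ is any constant-depth circuit of size $S\ge s$, the time is

$$\exp\Big(2^{O(\sqrt{\log(1/\epsilon)})}\,\mathrm{polylog}(nS)\Big).$$

Three earlier methods apply to polytopes in this model.

The first is polynomial regression. For a fixed unit vector $x$, the numbers $w_i\cdot x$ are independent Gaussians, so an approximation under the Gaussian distribution is good on average under every $D$. Daniely, Srebro and Vardi [6] use this idea for random neural networks. With the approximations of Klivans, O'Donnell and Servedio [13], it gives time $n^{\mathrm{poly}(1/\epsilon)\log s}$. Even for one halfspace, the degree needed for such an approximation is polynomial in $1/\epsilon$ [7].

The second uses rational approximations to the sign function [4, 12, 14]. Its exponent depends mildly on the margin, but is at least linear in $s$.

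The third is the algorithm of Patel and Vempala [20] for polyhedra with a margin. Its running time is exponential in roughly $\sqrt n$.

For example, when $s=n$ and $\epsilon=1/n$, all three take $2^{n^{\Omega(1)}}$ time, while our bound is $2^{\mathrm{polylog}(n)}$. In other related work, Alman, Patel and Servedio [1] learn functions of a few arbitrary halfspaces in subexponential time. Karchmer [11] learns random polytopes whose facets come from a fixed list of polynomial length.

Our proof does not approximate the target. It finds a polynomial $P$ whose expected *hinge loss* $\max(0,1-f_WP)$ is small, which is all that the perceptron algorithm needs. Such a polynomial may be enormous wherever it has the right sign.

Imagine an adviser who reports each $w_i\cdot x$ with a little Gaussian noise. Given the report, the label usually depends on only a few halfspaces whose signs are still in doubt. The method of Beigel, Reingold and Spielman [4] handles those with a polynomial of low degree. We then average this polynomial over the report. Averaging cannot increase the hinge loss, and it makes the coefficients so smooth that they too can be replaced by polynomials of low degree. The adviser appears only in the analysis.

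Gaussian smoothing is a standard tool in learning theory [5, 13], where it is applied to the target and blurs its boundary. Here it is applied to the choice of a local polynomial, and the boundary stays sharp.

We have not optimized the powers of the logarithms. We do not obtain polynomial time, and our results do not cover a majority of many unbiased halfspaces.

## 2 Preliminaries

Let $\mathrm{sgn}(y)$ be $1$ if $y\ge0$ and $-1$ otherwise, applied to vectors coordinatewise. Let $(y)_+=\max(y,0)$. Logarithms written $\log$ are base 2. For $x\neq0$, let $\hat x=x/\|x\|$, and let $\hat 0=0$. We use the unit-cost real RAM with square roots, and assume nothing about the precision of the examples.

An *architecture* is a pair $(g,\theta)$, where $g:\{-1,1\}^s\to\{-1,1\}$ and $\theta\in\mathbb R^s$. The target is $f_W(x)=g(\mathrm{sgn}(Wx-\theta))$, where the $s\times n$ matrix $W$ has independent standard Gaussian entries. The architecture and $D$ are fixed before $W$ is drawn.

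The learner receives independent examples $(x,f_W(x))$ with $x$ drawn from $D$. It *learns in the NMD model* if, with probability at least $1-\epsilon$ over $W$, the examples and its own coins, its hypothesis disagrees with $f_W$ on a set of $D$-probability at most $\epsilon$. Our time bounds also cover evaluating the hypothesis.

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^s$, and $\|P\|_2=(\mathbf E\,P(z)^2)^{1/2}$. The *weight* $\mathrm{wt}(P)$ of a polynomial is the sum of the absolute values of its coefficients. Weight is submultiplicative. If $P$ has degree at most $d$, where $d\ge1$, then bounding each monomial separately gives

$$\|P\|_2\le(2d)^{d/2}\,\mathrm{wt}(P).\tag{1}$$

We fix a parameter $0<\beta\le1/4$, and set $\ell=\lceil\log(2s/\beta)\rceil$. Since $\ell\ge3$,

$$\mathbf{Pr}\big(\max_i|z_i|>\sqrt{2\ell}\big)\le2se^{-\ell}\le\beta/2.\tag{2}$$

Given $\mu\in\mathbb R^s$, call an index $i$ *central* if $|\mu_i|\le\sqrt{2\ell}+1/2$.

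A *subfunction* of $g$ is obtained by fixing some of its inputs. A *$q$-random restriction* independently leaves each input free with probability $q$, and otherwise fixes it to a uniformly random sign. Circuits and formulas have AND and OR gates of unbounded fan-in, with negations at the inputs.

Finally, for $u\in\mathbb R^s$ and $p>0$, let $g_{u,p}$ be the subfunction in which input $i$ is fixed to $\mathrm{sgn}(u_i)$ whenever $|u_i|>p$. We say that $(g,\mu)$ is *$(p,t,\beta)$-simple* if

$$\mathbf{Pr}\big(g_{z-\mu,\,p}\text{ depends on more than }t\text{ inputs}\big)\le\beta .$$

## 3 The analysis

We begin with three known results. The perceptron algorithm starts with the weight vector $v=0$. It predicts $\mathrm{sgn}(v\cdot\phi)$ on an example $\phi$, and adds $y\phi$ to $v$ whenever the prediction differs from the label $y$. The first lemma is a standard form of its mistake bound.

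**Lemma 1 (see [8])** *On any sequence of examples $(\phi_j,y_j)$ with $\|\phi_j\|\le R$, and for any vector $v^*$, the number of mistakes is at most*

$$R^2\|v^*\|^2+2\sum_j(1-y_j\,v^*\cdot\phi_j)_+ .$$

**Proof:** Let $H$ denote the sum. After $M$ mistakes, $\|v\|^2\le MR^2$ and $v\cdot v^*\ge M-H$. Thus $M-H\le R\|v^*\|\sqrt M\le(R^2\|v^*\|^2+M)/2$. □

**Lemma 2 (see [19, Chapter 11])** *Choose $0<\rho<1$, and let $z'=\rho z+\sqrt{1-\rho^2}\,\xi$, where $\xi$ is an independent copy of $z$. For every measurable $c:\mathbb R^s\to[-1,1]$ and every integer $k\ge1$, there is a polynomial $C$ of degree at most $k$ and weight at most $(4s)^k$ such that*

$$\big\|C-\mathbf E[c(z')\mid z]\big\|_2\le\rho^k .$$

**Proof:** Write $c=\sum_\alpha c_\alpha h_\alpha$ in the orthonormal Hermite basis, so that $\sum c_\alpha^2\le1$. The conditional expectation is $\sum_\alpha\rho^{|\alpha|}c_\alpha h_\alpha$. Let $C$ consist of the terms with $|\alpha|\le k$. This gives the error bound.

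There are at most $(s+1)^k$ such terms. The recurrence $\sqrt{j+1}\,h_{j+1}(y)=yh_j(y)-\sqrt j\,h_{j-1}(y)$ gives $\mathrm{wt}(h_\alpha)\le2^{|\alpha|}$, and the weight bound follows. □

The next lemma is a sharp form of Håstad's switching lemma [10]. The use of that lemma in learning goes back to Linial, Mansour and Nisan [16].

**Lemma 3 (see [21, 9])** *There is a constant $c_0\ge1$ with the following property. Suppose a function is computed by a circuit of depth $\Delta$ with at most $S$ gates, where $S\ge2$. For every integer $h\ge1$, the probability that it has decision tree depth at least $h$ after a $q$-random restriction is at most $\big(q(c_0\log S)^\Delta\big)^h$.*

Now we construct the local polynomials. The construction follows Newman [18] and Beigel, Reingold and Spielman [4]. We need one additional property: the polynomial must be tiny wherever its sign is wrong.

**Lemma 4** *For each integer $t\ge1$, there is a polynomial $N(y)$, which is a product of $\nu=O(t\ell\log(2t))$ factors of the form $(y+a)/2$ with $0<a\le1$, such that the following holds. Let $\gamma=2^{-\ell t\nu}/2$. For an index set $J$ with $|J|\le t$ and a function $h:\{-1,1\}^J\to\{-1,1\}$, define*

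$$\Lambda_h(u)=\sum_{b\in\{-1,1\}^J}h(b)\prod_{i\in J}N(b_iu_i).$$

*Then, for every $u\in[-1,1]^J$,*

1. *$h(\mathrm{sgn}(u))\Lambda_h(u)\ge-\gamma$, and*
2. *$h(\mathrm{sgn}(u))\Lambda_h(u)\ge\gamma$ if $|u_i|\ge2^{1-\ell}$ for all $i\in J$.*

**Proof:** Let $K=4t\ell$, let $r$ be the least even integer with $3^r\ge4t$, and put

$$N(y)=\prod_{j=0}^K\left(\frac{y+2^{-j}}2\right)^r,\qquad\nu=r(K+1).$$

Then $N\ge0$. On $[-1,1]$ every factor has absolute value at most 1, so keeping only the factors with $j=0$ shows that $N(y)+N(-y)\le1$ there.

If $2^{-K}\le y\le1$, some $j\le K$ satisfies $2^{-j}\le y\le2^{1-j}$. For this $j$ the ratio $|y-2^{-j}|/(y+2^{-j})$ is at most $1/3$, and for every other $j$ it is at most 1. Hence $N(-y)\le N(y)/(4t)$.

Suppose first that $|u_i|\ge2^{-K}$ for all $i\in J$. Separating the term $b=\mathrm{sgn}(u)$ from the others gives

$$h(\mathrm{sgn}(u))\Lambda_h(u)\ \ge\ \Big(2-\big(1+\tfrac1{4t}\big)^t\Big)\prod_{i\in J}N(|u_i|)\ \ge\ \frac12\prod_{i\in J}N(|u_i|).$$

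The right side is nonnegative. If every $|u_i|\ge2^{1-\ell}$, then every $N(|u_i|)\ge2^{-\ell\nu}$, which proves part 2.

Otherwise some $|u_i|<2^{-K}$. For this $i$,

$$N(\pm u_i)\le\prod_{j=0}^K2^{-jr}=2^{-\nu K/2}=2^{-2\ell t\nu}.$$

Therefore $|\Lambda_h(u)|\le\prod_{i\in J}\big(N(u_i)+N(-u_i)\big)\le2\cdot2^{-2\ell t\nu}\le\gamma$, which completes part 1. □

The next lemma is the main step. It joins the local polynomials into one.

**Lemma 5** *Choose $0<p\le1/2$ and an integer $t\ge1$. There is an integer*

$$d=O\big(t^4\log^2(2t)\,\ell^4/p^2\big),$$

*depending only on $s,p,t$ and $\beta$, with the following property. If $(g,\mu)$ is $(p,t,\beta)$-simple and $F(z)=g(\mathrm{sgn}(z-\mu))$, then some polynomial $P$ of degree at most $d$ and weight $2^{O(\ell d)}$ satisfies*

$$\mathbf E\,(1-F(z)P(z))_+\le7\beta .$$

**Proof:** We may assume $t\le s$. Take $N,\nu,\gamma$ from Lemma 4, and put $\tau=t\nu=O(t^2\ell\log(2t))$. For each set $J$ of at most $t$ central indices and each $b\in\{-1,1\}^J$, let

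$$M_{J,b}(z)=\prod_{i\in J}N\big(b_i(z_i-\mu_i)\big).$$

There are at most $(2s+1)^t$ such polynomials. Each is a product of at most $\tau$ linear factors, and each factor has weight at most $(2+|\mu_i|)/2\le\ell$. By (1),

$$\sum_{J,b}\|M_{J,b}\|_2\le H,\qquad\text{where }H=(2s+1)^t\,\ell^\tau(2\tau)^{\tau/2}.$$

Let $\eta=\beta\gamma/H$. Since $\log\tau=O(\ell)$, we have $\ln(1/\eta)=O(\ell\tau)$. Define $\rho$ by

$$1-\rho=\frac{p^2}{4\ln(2s/\eta^2)},$$

and let $z'$ be as in Lemma 2. Say that $z$ and $z'$ are *close* if $|z_i-z_i'|\le p$ for all $i$. Each $z_i-z_i'$ is Gaussian with mean zero and variance $2(1-\rho)$. So $z$ and $z'$ fail to be close with probability at most $\eta^2$.

Call $z'$ *good* if $\max_i|z_i'|\le\sqrt{2\ell}$ and $g_{z'-\mu,\,p}$ depends on at most $t$ inputs. Since $z'$ is standard Gaussian, it is good with probability at least $1-2\beta$.

For good $z'$, let $J(z')$ be the set of inputs on which $g_{z'-\mu,\,p}$ depends, and let $h_{z'}$ be the function of those inputs that it computes. Each $i\in J(z')$ has $|z_i'-\mu_i|\le p$, and is therefore central. Define

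$$c_{J,b}(z')=\begin{cases}h_{z'}(b)&\text{if }z'\text{ is good and }J=J(z'),\\0&\text{otherwise,}\end{cases}$$

and

$$Q(z,z')=\frac1\gamma\sum_{J,b}c_{J,b}(z')\,M_{J,b}(z).$$

We bound the expectation of the loss $(1-F(z)Q(z,z'))_+$ by splitting it into three parts.

*Suppose $z$ and $z'$ are close and $z'$ is not good.* Then $Q=0$ and the loss is 1. This part contributes at most $2\beta$.

*Suppose they are close and $z'$ is good.* Put $u=z-\mu$ and $J=J(z')$. Whenever $|z_i'-\mu_i|>p$, the numbers $u_i$ and $z_i'-\mu_i$ have the same sign. Hence $F(z)=h_{z'}(\mathrm{sgn}(u_J))$. Also $|u_i|\le2p\le1$ for $i\in J$, and $Q=\Lambda_{h_{z'}}(u_J)/\gamma$. By Lemma 4, the loss is at most 2, and it is zero unless some $|u_i|<2^{1-\ell}$. The Gaussian density is less than $1/2$, so that event has probability at most $s2^{1-\ell}\le\beta$. This part contributes at most $2\beta$.

*Suppose they are not close.* We always have $|Q|\le\gamma^{-1}\sum|M_{J,b}|$. By the Cauchy–Schwarz inequality, this part contributes at most $\eta^2+\eta H/\gamma\le2\beta$.

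Now let

$$P_0(z)=\mathbf E[Q(z,z')\mid z]=\frac1\gamma\sum_{J,b}\mathbf E[c_{J,b}(z')\mid z]\;M_{J,b}(z).$$

For fixed $z$, the loss is a convex function of $Q$. Jensen's inequality therefore gives $\mathbf E(1-FP_0)_+\le6\beta$.

Let $k=\lceil\ln(1/\eta)/(1-\rho)\rceil=O(\ell^2\tau^2/p^2)$, so that $\rho^k\le\eta$. Obtain $P$ from $P_0$ by replacing each conditional expectation with the polynomial of degree at most $k$ given by Lemma 2. By the Cauchy–Schwarz inequality again,

$$\mathbf E|P-P_0|\le\eta H/\gamma=\beta .$$

Thus $\mathbf E(1-FP)_+\le7\beta$. The degree of $P$ is at most $d=k+\tau$. Its weight is at most $\gamma^{-1}(2s+1)^t\ell^\tau(4s)^k=2^{O(\ell d)}$. □

To verify simplicity, we compare the inputs that are in doubt with those left free by a random restriction. The comparison holds whatever the thresholds are.

**Lemma 6** *Choose $0<q<1$ and $\mu\in\mathbb R^s$. Let $p=q/(44\sqrt\ell)$ and $u=z-\mu$.*

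1. *With probability at least $1-\beta/2$, every $i$ with $|u_i|\le p$ is central.*
2. *If $i$ is central, then $\mathbf{Pr}(|u_i|\le p)\le q\min\{\mathbf{Pr}(u_i>p),\mathbf{Pr}(u_i<-p)\}$.*
3. *Suppose that each subfunction of $g$, after a $q$-random restriction, depends on more than $t$ inputs with probability at most $\beta/2$. Then $(g,\mu)$ is $(p,t,\beta)$-simple.*

**Proof:** Part 1 follows from (2).

For part 2, let $\delta=1/(4\sqrt\ell)$. On $[-\delta,\delta]$, the logarithm of the density of $u_i$ has slope at most $|\mu_i|+\delta\le2\sqrt\ell$ in absolute value. The density therefore varies there by a factor of at most $e$. Since $p\le\delta/2$, each of $(p,\delta]$ and $[-\delta,-p)$ has length at least $\delta/2$. The probability of $[-p,p]$ is thus at most $4ep/\delta\le q$ times the probability of either interval.

For part 3, consider the restriction that leaves free the central $i$ with $|u_i|\le p$, and fixes every other input to $\mathrm{sgn}(u_i)$. Its coordinates are independent. Let $\pi_i$ be the probability that it leaves input $i$ free. By part 2, it fixes input $i$ to each sign with probability at least $\pi_i/q$.

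We can therefore generate it in two stages. The first stage keeps input $i$ with probability $\pi_i/q$, and otherwise fixes it to a suitably biased sign. The second stage applies a $q$-random restriction to the inputs that were kept. Conditioned on the first stage, the result depends on more than $t$ inputs with probability at most $\beta/2$. By part 1, the result equals $g_{u,p}$ except with probability at most $\beta/2$. □

**Lemma 7** *In each of the following cases, $(g,\mu)$ is $(p,t,\beta)$-simple with $p=q/(44\sqrt\ell)$. The vector $\mu$ is arbitrary except in case (d).*

*(a) The function $g$ is computed by a decision tree in which no input labels two nodes. Here $q=1/(8\log(s+1))$ and $t=\lceil\log(4/\beta)\rceil$.*

*(b) It is computed by a formula of depth $\Delta$ in which each input occurs at most $k$ times. Here, with $S=2\Delta ks$, we take $q=(c_0\log S)^{-\Delta}/2$ and $t=(k\lceil\log(2S/\beta)\rceil)^\Delta$.*

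*(c) It is computed by a circuit of depth $\Delta$ with at most $S$ gates, where $S\ge2$. Here, with $h=\lceil\sqrt{\log(2/\beta)}\rceil$, we take $q=2^{-h}(c_0\log S)^{-\Delta}$ and $t=2^h$.*

*(d) It is arbitrary, and $\sum_i\mathbf{Pr}(z_i\ge\mu_i)\le a$, where $a\ge1$. Here $q=1/(2a)$ and $t=\lceil\log(2/\beta)\rceil$.*

**Proof:** The first three classes are closed under taking subfunctions. By part 3 of Lemma 6, it suffices in those cases to analyze a $q$-random restriction of a member of the class.

(a) Start at the root. At a fixed node follow the prescribed branch, and at a free node follow both branches. Let $X$ be the number of free nodes reached. The restricted function depends on at most $X$ inputs.

We claim that $\mathbf E\,2^X\le1+8q\log\lambda\le2$ for a tree with $\lambda\le s+1$ leaves. This is clear for a leaf. Otherwise, let the two subtrees have $\lambda_0$ and $\lambda_1$ leaves, and let $E_0,E_1\le2$ be the corresponding expectations. The root and the two subtrees use disjoint inputs, so

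$$\mathbf E\,2^X=2qE_0E_1+(1-q)\frac{E_0+E_1}2\le8q+1+4q\log(\lambda_0\lambda_1)\le1+8q\log\lambda,$$

using $\lambda_0\lambda_1\le\lambda^2/4$. Markov's inequality gives $\mathbf{Pr}(X>t)\le2^{1-t}\le\beta/2$.

(b) The formula has at most $S$ gates. Let $h=\lceil\log(2S/\beta)\rceil$. By Lemma 3 and a union bound, with probability at least $1-\beta/2$ every gate computes a function of decision tree depth at most $h$ after the restriction.

Consider an OR gate that is not constant. Its decision tree gives an assignment to at most $h$ inputs that forces all its children to be false. Each nonconstant child must contain one of these inputs, so there are at most $kh$ nonconstant children. The same holds for AND gates. By induction on the depth, the output depends on at most $(kh)^\Delta$ inputs.

(c) By Lemma 3, the restricted function has decision tree depth less than $h$, except with probability at most $2^{-h^2}\le\beta/2$. Such a tree has fewer than $2^h$ internal nodes.

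(d) By part 2 of Lemma 6, the expected number of central $i$ with $|u_i|\le p$ is at most $qa=1/2$. These events are independent, so a union bound over sets of $t$ indices shows that at least $t$ of them occur with probability at most $2^{-t}\le\beta/2$. Now apply part 1 of Lemma 6. □

---

> $\beta:=\epsilon^2/20$;
>
> let $d$ be as in Lemma 5, and let $L$ and $m$ be as in the proof of Theorem 8;
>
> draw $L$ examples, and call their norms, together with $0$, *cut points*;
>
> partition $[0,\infty)$ into *cells*: the cut points, and the maximal open intervals containing no cut point;
>
> $\phi(x):=e_{I(x)}\otimes(1,\hat x)^{\otimes d}$, where $I(x)$ is the cell containing $\|x\|$ and the vectors $e_I$ are orthonormal;
>
> choose $j$ uniformly from $\{0,\dots,m-1\}$;
>
> run the perceptron algorithm on $j$ fresh examples $(\phi(x),f_W(x))$, obtaining $v$;
>
> output $x\mapsto\mathrm{sgn}(v\cdot\phi(x))$;

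Figure 1: The algorithm of Theorem 8. Its inputs are $n,s,\epsilon,p$ and $t$.

---

We can now prove the main result.

**Theorem 8** *Choose $0<\epsilon\le1/2$, $0<p\le1/2$ and an integer $t\ge1$, and let $\beta=\epsilon^2/20$. Suppose that $(g,\theta/\|x\|)$ is $(p,t,\beta)$-simple for $D$-almost every nonzero $x$. Then the algorithm of Figure 1 learns in the NMD model in time*

$$(nsd/\epsilon)^{O(d)},\qquad\text{where }d=O\!\left(\frac{t^4\log^2(2t)\log^4(s/\epsilon)}{p^2}\right).$$

*In particular, for every $\theta$, every distribution $D$ over $\mathbb R^n$, and every constant $\Delta$, one may take*

*(a) $d=O(\log^{12}(s/\epsilon))$ if $g$ is a decision tree in which no input labels two nodes, for example an AND;*

*(b) $d=(2k\log(s/\epsilon))^{O(\Delta)}$ if $g$ is a formula of depth $\Delta$ in which each input occurs at most $k$ times;*

*(c) $d=2^{O(\sqrt{\log(1/\epsilon)})}(2\log S)^{O(\Delta)}$ if $g$ is a circuit of depth $\Delta$ with at most $S$ gates, where $S\ge\max(s,2)$;*

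*(d) $d=O(a^2\log^{10}(s/\epsilon))$ if $g$ is arbitrary, $a\ge1$, and $\sum_i\mathbf{Pr}_W(w_i\cdot x\ge\theta_i)\le a$ for $D$-almost every $x$.*

**Proof:** Cases (a)–(d) follow from the first assertion by substituting the values in Lemma 7. We prove the first assertion.

For $r>0$, let $F_r(z)=g(\mathrm{sgn}(z-\theta/r))$. For each fixed $x\ne0$,

$$f_W(x)=F_{\|x\|}(W\hat x),$$

and $W\hat x$ is a standard Gaussian vector.

Let $B=2^{O(\ell d)}$ be the weight bound of Lemma 5, with $B\ge1$. Let $G=(2d)^{d/2}B$ and $L=\lceil4sG^2/\beta^2\rceil$. The cells depend only on unlabeled examples, so they are independent of $W$.

In each cell $I\neq\{0\}$ of positive probability, choose $r_I\in I$ for which $(g,\theta/r_I)$ is $(p,t,\beta)$-simple. Let $P_I$ be the polynomial that Lemma 5 gives for $F_{r_I}$. By (1), $\|P_I\|_2\le G$. For the cell $\{0\}$, let $P_I$ be the constant $f_W(0)$, which does not depend on $W$. For the remaining cells, let $P_I=0$.

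We first show that $P_I$ works on average throughout its cell. Let $\Phi$ be the standard normal distribution function, and let $\Psi(r)=\sum_i\Phi(|\theta_i|/r)$. This function is nonincreasing and takes values in $[s/2,s]$. A union bound over the inputs of $g$ gives

$$\mathbf{Pr}\big(F_r(z)\ne F_{r'}(z)\big)\le|\Psi(r)-\Psi(r')| .$$

Let $\omega(I)$ be the variation of $\Psi$ on $I$, taken to be zero if $I$ is a single point. Changing a label changes the hinge loss by at most $2|P_I|$. Hence, by Lemma 5 and the Cauchy–Schwarz inequality, for almost every $x$,

$$\mathbf E_W\big(1-f_W(x)P_{I(x)}(W\hat x)\big)_+\le7\beta+2G\sqrt{\omega(I(x))}.\tag{3}$$

To bound the last term, take $L+1$ independent norms. For each one, consider its cell in the partition determined by the other $L$. That cell is either a single point or the open interval between its two neighbors in sorted order, with $0$ and $\infty$ at the ends. No point lies in more than two of these intervals, so their variations sum to at most $s$. By symmetry, $\mathbf E\,\omega(I(x))\le s/(L+1)$. Averaging (3) over the cells and $x$, and applying Jensen's inequality, we obtain

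$$\mathbf E\big(1-f_W(x)P_{I(x)}(W\hat x)\big)_+\le8\beta.\tag{4}$$

Next we write $P_{I(x)}(W\hat x)$ as a linear function of $\phi(x)$. For $j\le d$, the product $(w_{i_1}\cdot\hat x)\cdots(w_{i_j}\cdot\hat x)$ is the inner product of $(1,\hat x)^{\otimes d}$ with

$$(0,w_{i_1})\otimes\cdots\otimes(0,w_{i_j})\otimes(1,0)^{\otimes(d-j)} .$$

Summing over monomials and cells gives a vector $v^*$, determined by $W$ and the cells, with $v^*\cdot\phi(x)=P_{I(x)}(W\hat x)$ for all $x$.

Let $\mathcal E$ be the event that $\sum_i\|w_i\|^2\le ns/\beta$. By Markov's inequality it has probability at least $1-\beta$. There are at most $2L+2$ cells, so on $\mathcal E$,

$$\|v^*\|^2\le V,\qquad\text{where }V=(2L+2)B^2(ns/\beta)^d .$$

Also $\|\phi(x)\|^2\le2^d$. Let $m$ be the least power of 2 that is at least $2^dV/\beta$.

Condition on $W$ and the cells. The error of the hypothesis held after $j$ examples is the probability of a mistake on example $j+1$. Since $j$ is uniform, the expected error of the output is $1/m$ times the expected number of mistakes on $m$ independent examples.

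On $\mathcal E$ we apply Lemma 1 with $v^*$, and off $\mathcal E$ we bound the error by 1. By (4), the overall expected error is at most

$$\beta+\frac{2^dV}m+2\cdot8\beta\le18\beta\le\epsilon^2 .$$

By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\epsilon$.

Finally, $\phi(x)$ has at most $(2L+2)(n+1)^d$ coordinates. This number, $L$ and $m$ are all $(nsd/\epsilon)^{O(d)}$. So are the running times of the algorithm and of its hypothesis. □
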